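# Fast value iteration: an elementary proof of the Carpio–Kamihigashi duality theorem under a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpio and Kamihigashi studied discounted dynamic programs on the nonnegative orthant with a continuous, bounded, concave return function and the law of motion $x_{t+1}=Ax_t-Dc_t$, where $A$, $A^{-1}$ and $D$ are nonnegative. Their main theorem says that the Legendre-Fenchel transform turns value iteration, reversibly and isometrically, into an algebraic recursion. We give a short, self-contained proof based on one quadratic penalty argument. The proof applies when the one-period value function is upper semicontinuous. This condition holds if $D$ has no zero column, and it follows from a continuity property used in the original proof. It is also necessary, and an example shows that the theorem as originally printed can fail without it.

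**Keywords:** dynamic programming; Legendre-Fenchel transform; dual Bellman operator; quadratic penalty

**Mathematics Subject Classifications:** 90C39; 46N10; 49N15

## 1. Introduction

The use of conjugate functions in dynamic programming goes back to Bellman and Karush [1]. Carpio and Kamihigashi [3] applied it to a class of infinite-horizon problems and obtained the algorithm known as fast value iteration. Related work treats stochastic Bellman equations [4], conjugate value iteration with compact state and input sets [9], finite-horizon convex problems [15], and order-isomorphic dynamic programs [13]. The main theorem of [3], Theorem 4.1, states that value iteration and its dual determine each other and have identical errors. We know of no proof other than that of its authors.

That proof first establishes regularity and then applies duality. The first stage uses a continuous reduced form of the problem, the theorem of the maximum, preservation of concavity, the contraction mapping theorem and a verification theorem, the last four through [14]. The second stage uses the Fenchel–Moreau theorem, three rules of conjugate calculus, and an isometry formula of Hiriart-Urruty [7].

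Here we reverse the order. One penalty argument shows directly that each Bellman iterate equals its biconjugate. Continuity and concavity then follow, because the conjugate of every bounded function on the orthant has these properties. The isometry also follows, because a nonexpansive involution preserves distances. None of the results listed above is invoked. From analysis we need only the Bolzano–Weierstrass theorem and the fact that an upper semicontinuous function attains its maximum on a nonempty compact set.

The statement in [3] needs one correction. Its hypotheses allow $D$ to have a zero column, and the conclusion can then be false. We show that, under those hypotheses, the conclusion holds if and only if the one-period value function is upper semicontinuous. Our proof therefore covers every problem for which the printed theorem is true.

The individual tools are classical. The quadratic penalty is the device used by McShane [10] to construct Lagrange multipliers (see [6] for a recent version), and in the simplest case it produces Moreau's proximal point [11]. The statement of Lemma 2.2 also follows from [12, Theorems 9.2, 12.2 and 16.3]. The continuity in Lemma 2.1 is an easy case of the theorem of Gale, Klee and Rockafellar [5], and the nonexpansiveness there is standard (e.g. [15, Lemma 2.1]). Lemma 3.1 is the usual discounting estimate [2], used without topological assumptions in the spirit of [8]. Our contributions are the shorter route to the theorem and the exact condition for its validity.

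Section 2 proves two lemmas on conjugates, and Section 3 sets up the dynamic program. Section 4 proves the theorem. Section 5, which the proof does not use, shows that the added condition is necessary. Section 6 concludes.

## 2. Preliminaries I: convex analysis

Let $X=\mathbb R^N_+$ and $\mathbb N=\{1,2,\dots\}$. Vector inequalities are componentwise, and $|\cdot|$ is the Euclidean norm. A bounded function $f:\mathbb R^m_+\to\mathbb R$ is given the value $-\infty$ outside $\mathbb R^m_+$, while $\|f\|$ denotes the supremum of $|f|$ over $\mathbb R^m_+$. The (concave) *conjugate* of $f$ is

$$f_*(p)=\inf_{x\ge 0}\{p^\intercal x-f(x)\},\qquad p\in\mathbb R^m. \tag{1}$$

Let $\mathscr B(X)$ be the set of bounded functions from $X$ to $\mathbb R$, and let $\mathscr C(X)$ consist of those that are continuous and concave. We write $f_{**}=(f_*)_*$.

**Lemma 2.1.** *Let $f,g\in\mathscr B(X)$.*

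(a) *The function $f_*$ equals $-\infty$ outside $X$, belongs to $\mathscr C(X)$, and is nondecreasing.*

(b) *We have $\|f_{**}-g_{**}\|\le\|f_*-g_*\|\le\|f-g\|$. In particular, equality holds throughout if $f_{**}=f$ and $g_{**}=g$.*

**Proof.** (a) If $p_j<0$, letting $x_j\to\infty$ in (1) gives $f_*(p)=-\infty$. If $p\in X$, then $-\|f\|\le f_*(p)\le -f(0)$. As an infimum of nondecreasing affine functions, $f_*$ is nondecreasing, concave and upper semicontinuous. Given $p\in X$ and $\theta\in(0,1)$, every $q\in X$ close to $p$ satisfies $q\ge\theta p$, so that

$$f_*(q)\ge f_*(\theta p)\ge\theta f_*(p)+(1-\theta)f_*(0).$$

Letting $q\to p$ and then $\theta\uparrow1$ gives lower semicontinuity on $X$.

(b) Replacing $f$ by $g$ changes each term in (1), and hence the infimum, by at most $\|f-g\|$. This is the second inequality. Applied to $f_*$ and $g_*$, it gives the first. ∎

The next lemma contains the main step.

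**Lemma 2.2.** *Let $E$ be an $N\times m$ matrix with $E\mathbb R^m_+=X$, and let $w:\mathbb R^m_+\to\mathbb R$ be bounded. Define $f\in\mathscr B(X)$ by*

$$f(x)=\sup\{w(z): z\ge0,\ Ez=x\}. \tag{2}$$

(a) *For every $p\in\mathbb R^N$,*

$$f_*(p)=\inf_{z\ge0}\{p^\intercal Ez-w(z)\}. \tag{3}$$

(b) *If $w$ is concave and upper semicontinuous and $E$ has no zero column, then $f_{**}=f$.*

**Proof.** (a) Substitute (2) into (1) and merge the two infima.

(b) Fix $x\in X$. By (1), $f(x)\le p^\intercal x-f_*(p)$ for all $p \in X$, so $f(x)\le f_{**}(x)$. For the reverse inequality, replace the constraint in (2) by a penalty:

$$\phi_k(z)=w(z)-k|Ez-x|^2,\qquad z\ge0,\ k\in\mathbb N.$$

Since $E$ is nonnegative and has no zero column, the set $K=\{z\ge0:|Ez-x|^2\le2\|w\|\}$ is compact. We have $\phi_k<-\|w\|$ outside $K$, and $\phi_k\ge-\|w\|$ at any $z \ge 0$ with $Ez=x$. Hence $\phi_k$ attains its maximum over $\mathbb R^m_+$ at some $z_k\in K$, and $k|Ez_k-x|^2\le2\|w\|$.

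Put $p_k=2k(Ez_k-x)$. For $z\ge0$ and $t\in(0,1]$, concavity of $w$ gives

$$
\begin{aligned}
0&\ge\frac{\phi_k(z_k+t(z-z_k))-\phi_k(z_k)}{t}\\
&\ge w(z)-w(z_k)-p_k^\intercal E(z-z_k)-kt\,|E(z-z_k)|^2 .
\end{aligned}
$$

Letting $t\downarrow0$ shows that $z_k$ attains the infimum in (3) for $p=p_k$. Thus $f_*(p_k)$ is finite, so $p_k\in X$, and

$$f_{**}(x)\le p_k^\intercal x-f_*(p_k)=w(z_k)-2k|Ez_k-x|^2\le w(z_k). \tag{4}$$

A subsequence of $\{z_k\}$ converges to some $\bar z\in K$, and $E\bar z=x$ because $Ez_k\to x$. By (4) and upper semicontinuity, $f_{**}(x)\le w(\bar z)\le f(x)$. ∎

Taking $E$ to be the identity and recalling Lemma 2.1(a), we obtain

$$v\in\mathscr C(X)\ \Longrightarrow\ v_{**}=v\ \text{ and $v$ is nondecreasing}. \tag{5}$$

## 3. Preliminaries II: dynamic programming

Let $A$ be an $N\times N$ matrix and $D$ an $N\times N'$ matrix. For $x_0\in X$, the *value function* is

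$$\hat v(x_0)=\sup\Big\{\sum_{t=0}^\infty\beta^tu(c_t):\ c_t\ge0,\ \ x_{t+1}=Ax_t-Dc_t\ge0\ \text{ for all }t\ge0\Big\}. \tag{6}$$

The following hypotheses are those of [3, Assumption 4.1]. They remain in force for the rest of the paper.

**Assumption 3.1.** The discount factor $\beta$ lies in $(0,1)$. The function $u:\mathbb R^{N'}_+\to\mathbb R$ is bounded, concave and continuous. Both $A$ and $D$ are nonnegative, $D\ne0$, and $Ax\ge0$ implies $x\ge0$.

If $Ax=0$, then $\pm x\ge0$. Hence $A$ is invertible, and $AX=X=A^{-1}X$. Define the nonnegative matrices $L=A^{-1}D$ and $S=A^{-1}/\beta$. The law of motion becomes $Lc_t+A^{-1}x_{t+1}=x_t$, so the *Bellman operator* is

$$(Bv)(x)=\sup\{u(c)+\beta v(y):\ c\ge0,\ y\ge0,\ Lc+A^{-1}y=x\},\qquad x\in X. \tag{7}$$

Applying $B$ to the zero function on $X$ gives the *one-period value function*

$$U(x)=(B0)(x)=\sup\{u(c):c\ge0,\ Lc\le x\}. \tag{8}$$

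In [3], $\hat v$ and $B$ are written in terms of the reduced return

$$r(x,y)=\sup\{u(c):c\ge0,\ y=Ax-Dc\}. \tag{9}$$

These are the same objects as ours: in (6) and (7), take the supremum over consumption first.

**Lemma 3.1.** *We have $\hat v\in\mathscr B(X)$, and $B$ maps $\mathscr B(X)$ into itself. Moreover, $\|B^iv-\hat v\|\le\beta^i\|v-\hat v\|$ for all $v\in\mathscr B(X)$ and $i\in\mathbb N$.*

**Proof.** The first two claims hold because $u$ is bounded and zero consumption is always feasible. A feasible plan from $x$ is a pair $(c,y)$ as in (7), followed by a feasible plan from $y$. Taking the supremum over the latter first gives $\hat v=B\hat v$. Therefore $\|Bv-\hat v\|=\|Bv-B\hat v\|\le\beta\|v-\hat v\|$ by (7). Now iterate. ∎

## 4. The dual Bellman operator

The *dual Bellman operator* of [3] is given by

$$(B_*f)(p)=u_*(L^\intercal p)+\beta f(S^\intercal p),\qquad p\in\mathbb R^N. \tag{10}$$

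Since (7) has the form (2), Lemma 2.2 gives both of the facts that we need about $B$.

**Lemma 4.1.** (a) *If $v\in\mathscr B(X)$, then $(Bv)_*=B_*v_*$.*

(b) *Suppose that $D$ has no zero column or that $U$ is upper semicontinuous. If $v\in\mathscr C(X)$, then $Bv=(Bv)_{**}\in\mathscr C(X)$.*

**Proof.** (a) In Lemma 2.2 take $z=(c,y)$, $E=[\,L\ \ A^{-1}]$ and $w(z)=u(c)+\beta v(y)$. Then $f=Bv$, and the infimum in (3) splits:

$$(Bv)_*(p)=\inf_{c\ge0}\{p^\intercal Lc-u(c)\}+\beta\inf_{y\ge0}\{p^\intercal Sy-v(y)\}=(B_*v_*)(p).$$

(b) By Lemma 2.1(a), only the equality needs proof. If $D$ has no zero column, then neither has $E$, and Lemma 2.2(b) applies at once.

Suppose instead that $U$ is upper semicontinuous. It is bounded and concave, because $u$ is and the constraints in (8) are linear in $(c,x)$. Moreover,

$$(Bv)(x)=\sup\{U(s)+\beta v(y):\ s\ge0,\ y\ge0,\ s+A^{-1}y=x\}. \tag{11}$$

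Indeed, the right-hand side is the supremum of $u(c)+\beta v(A(x-s))$ over $c\ge0$ and $Lc\le s\le x$. Since $v$ is nondecreasing by (5), the choice $s=Lc$ is optimal, and it gives (7). Now apply Lemma 2.2(b) to (11), with $E=[\,I\ \ A^{-1}]$. ∎

Conclusions (a)–(c) below are exactly those of [3, Theorem 4.1].

**Theorem 4.1.** *Let Assumption 3.1 hold, and suppose that $D$ has no zero column or that $U$ is upper semicontinuous. Let $v\in\mathscr C(X)$.*

(a) *For every $i\in\mathbb N$,*

$$(B^iv)_*=B_*^iv_*, \tag{12}$$

$$B^iv=(B_*^iv_*)_*, \tag{13}$$

$$B_*^iv_*\in\mathscr C(X). \tag{14}$$

(b) *We have $B_*^iv_*\to\hat v_*$ uniformly on $X$, and for every $i\in\mathbb N$,*

$$\|B_*^iv_*-\hat v_*\|=\|B^iv-\hat v\|\le\beta^i\|v-\hat v\|=\beta^i\|v_*-\hat v_*\|. \tag{15}$$

(c) *The value function satisfies $\hat v=(\hat v_*)_*$.*

**Proof.** Iterating Lemma 4.1(a) gives (12), and (14) follows by Lemma 2.1(a). Iterating Lemma 4.1(b) gives $B^iv=(B^iv)_{**}$, which is (13).

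By Lemmas 2.1(b) and 3.1,

$$\|B^iv-\hat v_{**}\|=\|(B^iv)_{**}-\hat v_{**}\|\le\|B^iv-\hat v\|\to0 .$$

Thus $B^iv$ converges to both $\hat v_{**}$ and $\hat v$, which proves (c).

Each of $v$, $B^iv$ and $\hat v$ therefore equals its biconjugate, the first by (5). The two equalities in (15) follow from Lemma 2.1(b) and (12), and the inequality is Lemma 3.1. ∎

**Remark 4.1.** The condition on $D$ or $U$ enters only through Lemma 4.1(b). Under Assumption 3.1 alone, the same proof gives (12), (14) and

$$\|B_*^iv_*-\hat v_*\|\le\|B^iv-\hat v\|\le\beta^i\|v-\hat v\|,$$

so the dual iterates still converge uniformly to $\hat v_*$.

## 5. Sharpness of the theorem

### 5.1. The exact condition

Theorem 4.1 of [3] is stated under Assumption 3.1 alone. Its proof relies on the assertion that $r$ is continuous on the set of feasible transitions

$$G=\{(x,y)\in X\times X:\ Ax-y\in D\mathbb R^{N'}_+\}.$$

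The next result shows that our theorem covers every case in which that assertion holds, and that no further case can be covered.

**Proposition 5.1.** *Let Assumption 3.1 hold.*

(a) *The conclusions of Theorem 4.1 hold for all $v\in\mathscr C(X)$ if and only if $U$ is upper semicontinuous.*

(b) *If $D$ has no zero column, or if $r$ is continuous on $G$, then $U$ is upper semicontinuous.*

**Proof.** (a) Sufficiency is Theorem 4.1. Conversely, (12) and (13) with $v=0$ and $i=1$ give $U=U_{**}$, so $U\in\mathscr C(X)$ by Lemma 2.1(a).

(b) The first case is Lemma 4.1(b) with $v=0$. For the second, note that $U(x)=\sup\{r(x,y):(x,y)\in G\}$, and that $G$ is closed because a finitely generated cone is closed. Let $x_n\to x$ in $X$ with $U(x_n)\to\alpha$. Choose $(x_n,y_n)\in G$ with $r(x_n,y_n)\to\alpha$. Since $0\le y_n\le Ax_n$, a subsequence of $\{y_n\}$ converges to some $y$. Then $(x,y)\in G$ and $\alpha=r(x,y)\le U(x)$. ∎

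### 5.2. An example with a free good

Assumption 3.1 does not imply that $U$ is upper semicontinuous. Take any $\beta\in(0,1)$ and

$$N=1,\quad N'=2,\quad A=1,\quad D=[\,1\ \ 0\,],\quad u(a,b)=\min\{\sqrt{ab},\,1\}.$$

These data satisfy Assumption 3.1. From $x_0>0$, the plan $c_t=(2^{-t-1}x_0,\ 2^{t+1}/x_0)$ is feasible and earns $1$ in every period. From $x_0=0$, every feasible plan earns $0$. Let $M=1/(1-\beta)$, and let $\chi$ equal $1$ on $(0,\infty)$ and $0$ at the origin. Then

$$U=\chi,\qquad \hat v=M\chi .$$

On $X$ we have $U_*\equiv-1$ and $\hat v_*\equiv-M$, so $U_{**}\equiv1$ and $\hat v_{**}\equiv M$. Hence (13), with $v=0$ and $i=1$, fails at the origin, and so does conclusion (c).

Next take $v\equiv M$. Then $\hat v\le B^iv\le M$, so the conjugates of $v$, $B^iv$ and $\hat v$ all equal $-M$ on $X$. The two outer terms of (15) therefore vanish. The two inner terms equal $\beta^iM$, because $(B^iv)(0)=\beta^iM$. Thus both equalities in (15) fail.

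Every assertion of the printed theorem that is not covered by Remark 4.1 is therefore false for these data.

## 6. Concluding comments

The proof rests on the fact that a Bellman step is a concave maximization under one linear vector constraint. Merging two infima gives the dual recursion. Penalizing the constraint gives the inversion formula, from which regularity and the isometry follow.

The correction matters only when $D$ has a zero column, that is, when some good can be consumed at no cost. It does not concern the numerical examples of [3], where $D$ is the identity. Like the original theorem, our result treats bounded returns and exact iterates, and makes no claim about discretization error.
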